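# Approximation Thresholds of Linear Equilibrium Concepts Can Be Uncomputable

Claude

*Autonomous unpublished manuscript*

## Abstract

Systems such as LegoNE automatically certify worst-case guarantees of equilibrium algorithms. This raises the hope that the best attainable guarantee can be found automatically too. We show that no general method can do so. We study solution concepts for bimatrix games that are defined, like Nash equilibrium, by finitely many linear payoff inequalities that must hold against all deviations.

Within $[0,1]$, the smallest error attainable in every game ranges over exactly the limits of computable nondecreasing rational sequences. Payoffs, regrets and one security level suffice for this. Assume next that approximate Nash equilibrium is intractable for some constant error, as the Exponential Time Hypothesis for PPAD implies. Then, within $[0,1]$, the polynomial-time thresholds of concepts that always have exact solutions are exactly the upper limits of computable rational sequences. One such threshold cannot be approached from either side by any sound proof system.

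On the positive side, we give an exact analyzer for loop-free programs whose maximum terms involve no quantified strategies, and complete certificates for their extension by averaging loops. The threshold of Nash equilibrium itself remains open.

## Introduction

Every finite game has a Nash equilibrium (NE) [1], but finding one is PPAD-complete even with two players [2]. For payoffs in $[0,1]$ and constant $\epsilon$, an $\epsilon$-NE can be found in quasi-polynomial time [3]. Under the Exponential Time Hypothesis for PPAD, polynomial time is impossible for some constant $\epsilon$ [4].

Much of the field seeks the threshold between these regimes. For two players, polynomial-time guarantees have moved from $1/2$ [5] through $0.3393+\delta$ [6] and $1/3+\delta$ [7] to about $0.30954+\delta$ [8]. Under the same hypothesis, the threshold tends to $1$ as the number of players grows [9].

Li, Li and Deng [10] proposed to automate this search. In their LegoNE framework, building blocks are specified by payoff inequalities, a language model composes the blocks, and an analyzer certifies the result for all games. They leave the exact scope of such analysis open, and they hope to depend less on blocks supplied by experts. There is a precedent for complete success. For every constraint satisfaction problem, the Unique Games Conjecture identifies the approximation threshold with an integrality gap [11], and that gap can be computed to any precision [12].

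Here we show that equilibrium problems admit no such general theory. We keep the logical form of the Nash conditions: finitely many mixed strategies must satisfy finitely many linear inequalities against all deviations. Each such concept has two constants, the least error attainable at all and the least error attainable in polynomial time.

Our two main results determine which numbers in $[0,1]$ occur as these constants. The first is unconditional. The second assumes that $\epsilon$-NE is intractable for some constant $\epsilon$. In both cases, every number permitted by the logical form of the definition occurs.

The obstruction applies to every verifier, whatever its language or library. It also survives approximation: a constant gap is undecidable even when the coefficients are bounded. We complement it by identifying classes of programs, including some with unbounded loops, for which automated analysis is complete.

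## Results

### Linear Solution Concepts

**Definition.** A game has finitely many actions and payoffs $u_1,u_2$ in $[0,1]$, extended bilinearly to mixed strategies. Let $z$ be a finite tuple of row and column strategy variables. Let $x'$ and $y'$ be one further row variable and one further column variable, the *deviations*. A *form* is an affine function, with rational coefficients, of the payoffs $u_i(x,y)$ among these variables.

A *linear concept* $\Sigma$ is a nonempty finite set of forms. Its loss is

$$\Phi(z)=\max_{L\in\Sigma}\ \max_{x',y'}L(z,x',y'),$$

and $z$ is an *$\epsilon$-solution* if $\Phi(z)\le\epsilon$. A $0$-solution is *exact*. For example, $\epsilon$-NE is given by the two forms $u_1(x',y)-u_1(x,y)$ and $u_2(x,y')-u_2(x,y)$.

**Two Constants.** The *existence constant* is

$$\omega(\Sigma)=\sup_{\text{games}}\ \min_z\Phi(z).$$

The *polynomial-time threshold* $\tau(\Sigma)$ is the infimum of the rational $\epsilon$ for which a deterministic polynomial-time algorithm finds an $\epsilon$-solution in every rational game. For Nash equilibrium, $\omega=0$ and $\tau$ is the unknown threshold discussed above.

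**When Nash's Theorem Suffices.** Call a form *regret-type* if $x'$ occurs only in terms $c\,u_1(x',y)$ and $y'$ only in terms $c\,u_2(x,y')$, where $c\ge0$ and $x,y$ belong to $z$.

**Proposition 1.** *If all forms of $\Sigma$ are regret-type, then $\omega(\Sigma)$ is the largest loss among the four $1\times1$ games with payoffs in $\{0,1\}$.*

*Proof.* Set all variables to one Nash equilibrium. The equilibrium strategies are then optimal deviations in every form. So the loss equals that of the $1\times1$ game with the equilibrium payoffs. This loss is convex in the two payoffs, so it is largest at a corner of $[0,1]^2$. ∎

### Uncomputable Guarantees

**Existence Constants.** The picture changes once a concept may mention the security level $\min_{y'}u_1(x_0,y')$ of one strategy $x_0$.

**Theorem 2.** *A number $\alpha\in[0,1]$ is the existence constant of a linear concept if and only if it is the limit of a computable nondecreasing sequence of rationals in $[0,1]$. From a program for the sequence, one can compute a concept $\Sigma$ with $\omega(\Sigma)=\alpha$ such that:*

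1. *all forms are regret-type, apart from terms $-c\,u_1(x_0,y')$ for a single variable $x_0$;*
2. *in each form, the absolute values of the coefficients sum to at most a universal constant;*
3. *an $\alpha$-solution can be found in polynomial time, so $\tau(\Sigma)=\alpha$.*

For example, Chaitin's halting probability is the optimal constant of one fixed system of linear inequalities about bimatrix games.

**Polynomial-Time Thresholds.** Nash equilibria always exist, so their threshold is purely computational. To treat concepts of this kind, we assume:

> **(H)** For some rational $\epsilon_0\in(0,1]$, no deterministic polynomial-time algorithm finds an $\epsilon_0$-NE of every bimatrix game.

Rubinstein [4, Theorem 1.2] proved that the Exponential Time Hypothesis for PPAD implies (H).

**Theorem 3.** *Assume (H). For $\alpha\in[0,1]$, the following are equivalent.*

1. *$\alpha=\limsup_i a_i$ for a computable sequence of rationals $a_i\in[0,1]$.*
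2. *$\alpha=\tau(\Sigma)$ for a linear concept $\Sigma$ that has an exact solution in every game, where finding one reduces in polynomial time to finding a bimatrix NE.*
3. *$\alpha=\tau(\Sigma)$ for some linear concept $\Sigma$.*

**Consequences for Certification.** Call a proof system *sound* if its theorems can be computably enumerated and the rational bounds that it proves on these constants are true. It may use true complexity hypotheses as axioms.

**Corollary 4.**

1. *No algorithm distinguishes $\omega=\tau=0$ from $\omega=\tau=1$, even for concepts with the three properties in Theorem 2.*
2. *There is one concept for which the upper bounds on $\tau$ provable in any given sound system stay a positive distance above $\tau$.*
3. *Assume (H). There is one concept, with exact solutions in all games, whose threshold is uncomputable even with an oracle for the halting problem. In any given sound system, the provable upper bounds and the provable lower bounds both stay a positive distance from this threshold.*

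### Complete Automated Analysis

**Flat Programs.** Fix any number of players. As in [10], we identify a loop-free program with its specification. This names finitely many strategies and real parameters, and combines conditions by $\wedge$ and $\vee$. A condition universally quantifies finitely many strategies and then compares two arithmetic expressions. The expressions are built from rational constants, parameters, payoffs, and *maximum terms* such as $\max_x u_1(x,y)$.

The program's *guarantee* is the supremum of the maximum regret of its output, over all games and all executions allowed by the specification. We set it to $0$ if there are no executions.

Call the program *flat* if no maximum term depends on a universally quantified variable. For each maximum term, including those in the output's regret, add a named strategy and a condition saying that it attains the maximum. We call this *adding witnesses*.

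**Theorem 5.** *Consider a flat program that names $k_i$ strategies of player $i$ after witnesses are added.*

1. *Its guarantee is unchanged if we consider only games in which each player $i$ has $k_i$ actions. The guarantee is an algebraic number that can be computed exactly.*
2. *If every comparison is affine in each quantified strategy separately, then instantiation at the named strategies, followed by forgetting, gives exactly the guarantee.*

Here *instantiation* substitutes named strategies for quantified ones, and *forgetting* treats each resulting payoff as a variable in $[0,1]$ [10].

Both parts cover the blocks `Random`, `BestResponse`, `ZeroSumNE`, `StationaryPoint` and `UniformMixing`, as well as branching. One only drops the inherent formulas and the Jensen clause of [10], which hold automatically. An exact final `OptimalMixing` step can be replaced by the best profile on a finite grid of weights. Regret is Lipschitz in the weights, so the guarantee is then computable to any precision.

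**Averaging Loops.** An *averaging loop* runs its body any finite positive number $T$ of times. The body is a flat program that may contain further such loops. Each iteration has its own copy of the body's variables and satisfies the body's specification, which may mention outside variables.

The iterations are otherwise constrained only by finitely many *average conditions*

$$\forall z':\quad \frac1T\sum_{t=1}^T\ell_t(z')\le\delta .$$

Here $\ell_t$ is a fixed rational affine function of payoffs among outside strategies, the top-level strategies of iteration $t$, and the quantified strategies $z'$. The regret bound of an online learner has this shape. So does the statement that an outside strategy has the same payoffs as the mean of the iterates, up to $\delta$.

If the output is named inside loops, we take a uniformly random iteration of each and measure expected maximum regret. Let $g(\delta)$ be the guarantee. Let $g_T(\delta)$ be the guarantee when every loop runs exactly $T$ times.

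**Theorem 6.** *Given a flat program with averaging loops and a rational $\rho\in(0,1)$, one can compute $T$ such that, for every $\delta\ge0$,*

$$g_T(\delta)\le g(\delta)\le g_T(\delta+\rho)+\rho .$$

*For rational $\delta$, the number $g_T(\delta)$ can be computed exactly.*

So whenever $\lim_{\delta\downarrow0}g(\delta)<\epsilon$, some finite computation verifies $g_T(2\rho)+\rho<\epsilon$ and thereby certifies $g(\rho)<\epsilon$.

**Flatness Is Needed.** Without it, even approximate analysis is impossible.

**Corollary 7.** *For two-player programs in the full LegoNE language, it is undecidable whether the guarantee implied by the specification is at most $1/2$ or equal to $1$. This holds even when every block has a polynomial-time implementation.*

## Discussion

These results separate the analysis of a given program from the search for the best possible guarantee. For flat programs, analysis can be made exact. Theorem 6 extends certification to no-regret loops, whose number of iterations may grow with the game. The best guarantee for a problem, by contrast, can be out of reach of every verifier. In Theorem 2 we even know an optimal algorithm, and only its guarantee escapes certification.

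Our concepts are constructed to encode computation. We do not show that the threshold of Nash equilibrium is uncomputable, and we do not improve the known bounds on it. We show that any method for computing it must use more than the linear form of the Nash conditions and the existence of exact solutions. Our positive results concern completeness, and we make no claim about practical running time.

Two questions remain open. Can the threshold be uncomputable when all forms are regret-type? Is the existence constant computable for a single linear inequality with several quantified strategies?

## Methods

We build two concepts, $\Sigma$ and $\Sigma^+$, from a computable sequence $(a_i)$ of rationals in $[0,1]$. The idea is to read the payoffs along a best-response sequence as the history of a Turing machine. A solution either exhibits a local defect in this history or pays a number that the machine has approved. In $\Sigma^+$, it may instead solve an auxiliary equilibrium problem, which is easy when the history is short.

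Write $B_1(y)=\max_xu_1(x,y)$ and $B_2(x)=\max_yu_2(x,y)$. Fix a rational $\theta\in(0,1/100]$.

### The Machine

Fix a deterministic Turing machine $U$ with one tape, whose cells are $0,1,2,\dots$. Its head starts at cell $0$ at time $0$. The input is an infinite binary string $wb_1b_2\cdots$, where $w$ is a self-delimiting program for $(a_i)$ of length $m\ge2$.

Using extra tracks as workspace, $U$ runs forever in stages $i=1,2,\dots$. Stage $i$ reads $b_i$ and tests whether

$$\sum_{j\le i}2^{-j}b_j+7\cdot2^{-i}\le a_i. \tag{1}$$

If so, $U$ *signals*: it spends one step at cell $0$ in a special state. Its behavior through stage $i$ depends only on $w,b_1,\dots,b_i$. If $w$ computes $a_i$ in time polynomial in $i$, then stage $i$ ends within polynomially many steps.

Let $\Gamma$ be the set of cell contents, each recording the state when the head is present. Two of its elements are the untouched input *bits*. The next content of a cell is given by a fixed rule

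$$\Lambda:(\Gamma\cup\{\top\})\times\Gamma\times\Gamma\to\Gamma$$

applied to its left neighbor, itself and its right neighbor. Here $\top$ stands for the missing neighbor of cell $0$. For $1\le t\le m$, let $\gamma_t$ be the initial content of cell $t-1$.

### The Concepts

**Colors and Chains.** The *colors* are $\bot$, $\top$ and the elements of $\Gamma$. Give $\bot$ the value $0$, give $\top$ the value $1$, and give the elements of $\Gamma$ distinct rational values in $(0,1/2]$. A pair $(x,y)$ *has color* $\gamma$ if no other value is closer to $u_1(x,y)$ than that of $\gamma$. This is a conjunction of linear inequalities.

A *chain* is a sequence of strategies, alternating between the players, in which each member after the first is a best response to its predecessor and earns at least $1-\theta$ against it.

**The Frame.** Both concepts have variables $y_*,x_0,y_0,\dots,x_m,y_m$, subject to the following conditions.

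- **(i)** For all $x',y'$, we have $u_1(x',y_*)\le u_1(x_0,y_*)\le u_1(x_0,y')$.
- **(ii)** In $x_0,y_0,x_1,\dots,x_m,y_m$, each member after the first is a best response to its predecessor.

Put $v(y)=10u_1(x_0,y)-3$, so that $-3\le v(y)\le7$.

**The Cases.** A *case* has its own fresh variables, a conjunction of conditions and a cost. Each condition says that some form is at most $0$ for all $x',y'$. Below, every alternative and every choice of index or colors is a separate case. Each $\star$ is a further fresh variable.

The *defects* have cost $0$.

- **D1.** One of $y_0,x_1,\dots,y_m$ earns at most $1-\theta$ against its predecessor. Or $(x_1,y_t)$ has a color other than $\gamma_t$ for some $1\le t\le m$.
- **D2.** There is a chain $(\star,y,\star,y^+)$ such that $(x_1,y)$ has a bit color and $(x_1,y^+)$ has a color that is not a bit.
- **D3.** There are chains $(\star,x,\star,x^+)$ and $(\star,y^-,\star,y,\star,y^+)$. The pairs $(x,y^-),(x,y),(x,y^+)$ have colors $(\gamma^-,\gamma,\gamma^+)$ in the domain of $\Lambda$, and $(x^+,y^+)$ has a color other than $\Lambda(\gamma^-,\gamma,\gamma^+)$.
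- **D4.** There is a chain $(\star,x)$ with $B_2(x)\le1-\theta$.
- **D5.** There is a chain $(\star,x,y)$ with $B_1(y)\le1-\theta$, and $(x,y)$ has a color that is not a signal.

The *readouts* are as follows.

- **R1.** There are no conditions, and the cost is $v(y_m)$.
- **R2.** There is a chain $(\star,y,\star,y^+)$, and $(x_1,y^+)$ has the color of a bit $b$. The cost is $v(y_m)-\big(2v(y)-b-v(y^+)\big)$.

These are the cases of $\Sigma$. The concept $\Sigma^+$ has further cases, all of cost $0$. Call $\tilde x$ *linked* if $u_2(\tilde x,\star)\ge1-\theta$. Call it *low*, *medium* or *high* against $y$ if $u_2(\tilde x,y)$ lies in $[0,\frac14]$, $[\frac14,\frac34]$ or $[\frac34,1]$, respectively.

- **D6.** A linked $\tilde x$ is low against $y_0$. Or it is medium against $y$ and low against $y^+$, for a chain $(\star,y,\star,y^+)$. Or it is medium against $y$, for a chain $(\star,y)$ with $B_1(y)\le1-\theta$.
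- **D7.** A linked $\tilde x$ is high against $y$, for a chain $(x,y)$, and some $\hat y$ satisfies $u_1(\tilde x,\hat y)\ge u_1(x,\hat y)+10\theta$.
- **E.** A pair $(\bar x,\bar y)$ satisfies, for all $x',y'$,

$$u_1(x',\bar y)-\frac{1-u_2(x',y')}{\theta}\le u_1(\bar x,\bar y)+10\theta, \tag{2}$$

$$u_2(\bar x,y')-v(y')\le u_2(\bar x,\bar y)-v(\bar y). \tag{3}$$

**Removing the Disjunction.** A solution should choose one case, but a linear concept is a conjunction. We therefore build switches from the game itself. Number the cases $1,\dots,J$, with costs $g_j$, and put

$$W=\big(1-u_2(x_0,y_0)\big)+u_2(x_0,y_1)+\big(1-u_2(x_1,y_1)\big).$$

For $1\le j<J$, add a pair of variables $(\xi_j,\sigma_j)$ and the frame condition

- **(iii)** $u_2(\xi_j,\sigma_j)\ge1-W$.

Set $\nu_j=u_2(x_0,\sigma_j)$, with $\nu_0=0$ and $\nu_J=1$. The *slack* of case $j$ is

$$S_j=K\,(W+\nu_{j-1}+1-\nu_j),\qquad K=30.$$

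In every game, $0\le S_j\le5K$, every cost lies in $[-K,K]$, and every form in a case condition is at most $K$.

Let $\mathcal F$ consist of the form $0$, the forms that (i)–(iii) require to be nonpositive, and $h-S_j$ for each condition $h\le0$ of each case $j$. The concept consists of $0$ and all forms

$$g_j-S_j+M\varphi\qquad(1\le j\le J,\ \varphi\in\mathcal F).$$

The integer $M$ is fixed after Lemma A.3 and depends only on $U$ and $\theta$. Thus

$$\Phi=\max\Big\{0,\ \max_j(g_j-S_j)+M\eta\Big\},\qquad \eta=\max_{\varphi\in\mathcal F}\max_{x',y'}\varphi\ge0. \tag{4}$$

### The Witness Games

Let $q=0.b_1b_2\cdots<1$ be a dyadic rational, written with trailing zeros. Suppose that $U$, on input $wb_1b_2\cdots$, signals at time $N-1$ in a stage $i$ beyond which all $b_j$ vanish. The head has visited the cell of $b_i$, so $N\ge m+i$.

For $1\le s\le t\le N$, let $A_{s,t}$ be the value of the content of cell $t-s$ at time $s-1$. Let $\beta_t$ be the input bit in cell $t-1$. Define $v_0=v_N=0$ and

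$$v_t=(\beta_{t+1}+v_{t+1})/2\qquad(1\le t<N).$$

Then $v_t\in[0,1]$ and $v_m=q$.

Let $(P,Q)$ be any game with $N$ rows. The *witness game* has rows $r_0,\dots,r_N$, columns $c_*,c_0,\dots,c_N$, and a column $d_j$ for each column of $(P,Q)$. Its payoff pairs $(u_1,u_2)$ are:

| Column | Row $r_0$ | Row $r_s$, $s\ge1$ |
|---|---|---|
| $c_*$ | $(0.2,\ 0)$ | $(0,\ 0)$ |
| $c_t$ | $(0.3+v_t/10,\ \mathbf 1[t=0])$ | $(0,\frac12)$ if $t<s-1$; $(1,\frac12)$ if $t=s-1$; $(A_{s,s},1)$ if $t=s$; $(A_{s,t},0)$ if $t>s$ |
| $d_j$ | $(0.2,\ 0.1)$ | $(0.3+P_{sj}/10,\ 0.1+Q_{sj}/10)$ |

Along the *path* $r_0,c_0,r_1,\dots,r_N,c_N$, each action after the first earns $1$ against its predecessor. Every other payoff in the game is at most $1/2$.

## Related Work

**Automated Worst-Case Analysis.** LegoNE [10] and the search-and-mix method [13] certify upper bounds by finite optimization problems. Theorem 5 gives conditions under which such a relaxation is exact. Interpolation theorems play the same role for first-order optimization methods [14]. Our proof adapts the classical Bernays–Schönfinkel small-model argument. Theorem 6 combines it with sampling in the style of [3].

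**Undecidable Inequalities.** Hatami and Norine [15] proved that linear inequalities between graph homomorphism densities are undecidable, although the optimal constants there can be approximated. Li and Liu [16] study computability and incompleteness for hypergraph Turán densities. The closest logical setting is that of Solovay, Arthan and Harrison [17]. They separate decidable from undecidable quantifier fragments for metric and normed spaces, and they also use a small-model argument. Their undecidability results concern exact validity.

Undecidability with a constant gap is known for entangled games [18]. Learning dynamics in matrix games can simulate Turing machines [19]. That result concerns trajectories in a given game, whereas ours concern static inequalities over all games.

**Techniques.** Encoding a computation in a finite structure goes back to Trakhtenbrot [20], and laying it along diagonals to Kahr, Moore and Wang [21]. The proof of Theorem 3 uses Ladner's delayed diagonalization [22]. The two classes of real numbers belong to the hierarchy of Zheng and Weihrauch [23], and Lemma A.5 is a standard fact about that hierarchy.

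## References

1. J. Nash. Non-cooperative games. *Ann. of Math.* 54 (1951).
2. X. Chen, X. Deng, S.-H. Teng. Settling the complexity of computing two-player Nash equilibria. *J. ACM* 56 (2009).
3. R. Lipton, E. Markakis, A. Mehta. Playing large games using simple strategies. *EC* (2003).
4. A. Rubinstein. Settling the complexity of computing approximate two-player Nash equilibria. *FOCS* (2016); arXiv:1606.04550.
5. C. Daskalakis, A. Mehta, C. Papadimitriou. A note on approximate Nash equilibria. *WINE* (2006).
6. H. Tsaknakis, P. Spirakis. An optimization approach for approximate Nash equilibria. *WINE* (2007).
7. A. Deligkas, M. Fasoulakis, E. Markakis. A polynomial-time algorithm for 1/3-approximate Nash equilibria in bimatrix games. arXiv:2204.11525.
8. D. Li, H. Li. A simple algorithm breaking the 1/3 barrier for approximate Nash equilibria in bimatrix games. arXiv:2610.05317.
9. X. Deng, N. Li, Z. Wang, J. Zhang. Hardness amplification for approximate Nash equilibrium with constantly many players. arXiv:2610.25608.
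10. H. Li, D. Li, X. Deng. Discovering expert-level Nash equilibrium algorithms with large language models. arXiv:2508.11874.
11. P. Raghavendra. Optimal algorithms and inapproximability results for every CSP? *STOC* (2008).
12. P. Raghavendra, D. Steurer. How to round any CSP. *FOCS* (2009).
13. X. Deng, D. Li, H. Li. The search-and-mix paradigm in approximate Nash equilibrium algorithms. arXiv:2310.08066.
14. A. Taylor, J. Hendrickx, F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Math. Program.* 161 (2017).
15. H. Hatami, S. Norine. Undecidability of linear inequalities in graph homomorphism densities. *J. Amer. Math. Soc.* 24 (2011).
16. Heng Li, Xizhi Liu. Turing universality, computability, and incompleteness in hypergraph Turán theory. arXiv:2609.04295.
17. R. Solovay, R. Arthan, J. Harrison. Some new results on decidability for elementary algebra and geometry. arXiv:0904.3482.
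18. Z. Ji, A. Natarajan, T. Vidick, J. Wright, H. Yuen. MIP\* = RE. arXiv:2001.04383.
19. G. Andrade, R. Frongillo, G. Piliouras. No-regret learning in games is Turing complete. arXiv:2202.11871.
20. B. Trakhtenbrot. The impossibility of an algorithm for the decision problem for finite domains. *Dokl. Akad. Nauk SSSR* 70 (1950).
21. A. Kahr, E. Moore, H. Wang. Entscheidungsproblem reduced to the ∀∃∀ case. *PNAS* 48 (1962).
22. R. Ladner. On the structure of polynomial time reducibility. *J. ACM* 22 (1975).
23. X. Zheng, K. Weihrauch. The arithmetical hierarchy of real numbers. *Math. Log. Quart.* 47 (2001).

## Appendix A. Proofs of the Uncomputability Results

We first outline the argument.

- In every game, any satisfiable case gives a solution (Lemma A.1), and an inexpensive case can be found (Lemma A.2).
- In a witness game, loss below $q$ is possible only through case E (Lemma A.3).
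- A solution through case E yields an approximate equilibrium of $(P,Q)$ (Lemma A.4).

### A.1 Solutions in Every Game

Fix a game. Compute a saddle point $(x_0,y_*)$ of $u_1$ by linear programming. Let $y_0,x_1,y_1,\dots$ be successive pure best responses, starting from $x_0$. Then (i) and (ii) hold.

**Lemma A.1.** *An assignment meeting the conditions of case $j$ extends to one with $\Phi\le\max\{0,g_j\}$.*

*Proof.* For $k<j$, set $(\xi_k,\sigma_k)=(x_1,y_1)$, so that $\nu_k\le W$. For $k\ge j$, set $(\xi_k,\sigma_k)=(x_0,y_0)$, so that $\nu_k\ge1-W$. Both choices satisfy (iii). Set the variables of the other cases arbitrarily.

If $k<j$, then $W+1-\nu_k\ge1$. If $k>j$, then $W+\nu_{k-1}\ge1$. Hence $S_k\ge K$ for every $k\ne j$, while $S_j\ge0$. It follows that $\eta=0$ and that $g_k-S_k\le0$ for $k\ne j$. Now apply (4). ∎

Call an assignment to the variables of a case *elementary* if it uses only $x_0$ and pure actions. Each case has at most ten variables, so all elementary assignments can be tested in polynomial time.

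**Lemma A.2.** *Suppose that no elementary assignment meets a case in D1–D5. Then there are bits $b_1,b_2,\dots$ and integers $N,i$ such that:*

1. *on input $wb_1b_2\cdots$, the machine signals at time $N-1$, in stage $i$;*
2. *an elementary assignment meets a readout case with cost at most $a_i$;*
3. *if no elementary assignment meets D6 or D7 either, then every NE of the game $(u_1,u_2-v)$, with its rows restricted to $x_0,\dots,x_N$, meets E.*

*Proof.* Fix one color for each pair $(x_s,y_t)$, breaking ties arbitrarily. Call $t$ *reached* if $x_0,y_0,\dots,x_t,y_t$ is a chain.

By the absence of D1, the index $m$ is reached, and $(x_1,y_t)$ has color $\gamma_t$ for $1\le t\le m$. Since $\gamma_m$ is a bit, the absence of D2 shows that $(x_1,y_{m+j})$ has a bit color $b_j$ whenever $m+j$ is reached. Set the remaining $b_j$ to $0$, and run $U$ on $wb_1b_2\cdots$.

We claim that, for reached $t$ and $1\le s\le t$,

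$$(x_s,y_t)\text{ has the color of cell }t-s\text{ at time }s-1. \tag{5}$$

We have shown this for $s=1$. Suppose that it holds for $s$, and let $t\ge s$ with $t+1$ reached. The colors of $x_s$ against $y_{t-1},y_t,y_{t+1}$ describe cell $t-s$ and its neighbors. When $t=s$, the first color is $\top$, because $u_1(x_s,y_{s-1})\ge1-\theta$. The absence of D3 for the chains

$$(y_{s-1},x_s,y_s,x_{s+1})\quad\text{and}\quad(x_{t-1},y_{t-1},x_t,y_t,x_{t+1},y_{t+1})$$

gives (5) for $(s+1,t+1)$.

If $t<t'$ are reached, then $x_{t+1}$ has color $\top$ against $y_t$ and a color in $\Gamma$ against $y_{t'}$. So these pure actions are distinct, and there is a largest reached index $N$.

If $B_1(y_N)\ge1-\theta$, then $(y_N,x_{N+1})$ is a chain, and the absence of D4 makes $N+1$ reached. Hence $B_1(y_N)<1-\theta$. The absence of D5 shows that the color of $(x_N,y_N)$ is a signal. By (5), the machine signals at time $N-1$, in some stage $i$. It has read $b_i$ by then, so $m+i\le N$. This proves part 1.

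For $1\le j\le i$, put $e_j=2v(y_{m+j-1})-b_j-v(y_{m+j})$. Telescoping, and using $v\le7$ and (1), gives

$$v(y_m)=\sum_{j\le i}2^{-j}(b_j+e_j)+2^{-i}v(y_{m+i})\le a_i+\max\{0,e_1,\dots,e_i\}.$$

If no $e_j$ is positive, use R1. Otherwise use R2 at a largest $e_j$. This proves part 2.

For part 3, let $\tilde x$ be a pure row with $u_2(\tilde x,y')\ge1-\theta$ for some pure $y'$. Suppose that it is high against none of $y_0,\dots,y_N$. The absence of the first two alternatives of D6 shows, by induction, that it is medium against all of them. This meets the third alternative at $y_N$, a contradiction.

So $\tilde x$ is high against some $y_t$. The absence of D7 gives

$$u_1(\tilde x,\hat y)\le u_1(x_t,\hat y)+10\theta \tag{6}$$

for every pure $\hat y$, and hence for every mixed $\hat y$.

Let $(\bar x,\bar y)$ be an equilibrium as in part 3. Condition (3) holds by definition. Condition (2) is affine in each deviation, so it suffices to check pure $x',y'$. If $u_2(x',y')<1-\theta$, its left side is negative. Otherwise (6) applies to $x'$, and $u_1(x_t,\bar y)\le u_1(\bar x,\bar y)$. ∎

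### A.2 Solutions in Witness Games

A strategy is *$\kappa$-close* to an action if it gives that action probability at least $1-\kappa$.

**Lemma A.3.** *There are constants $C,\eta_0>0$, depending only on $U$ and $\theta$, with the following property. In any witness game, an assignment with $\eta\le\eta_0$ satisfies at least one of:*

- *(a) $g_j-S_j\ge q-C\eta$ for some $j$;*
- *(b) the concept is $\Sigma^+$, conditions (2) and (3) hold up to an additive $\theta$, and $x_0$ is $(\theta/10)$-close to $r_0$.*

*Proof.* All implied constants below depend only on $U$ and $\theta$, and we take $\eta_0$ small in terms of them. We use two facts about the witness game.

*Concentration.* Suppose that a strategy earns at least $1-\kappa$ against the opponent's strategy, where $\kappa<1/2$. Then the opponent's strategy is $2\kappa$-close to a path action that has a successor, and the strategy itself is $2\kappa$-close to a path action. Indeed,

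$$u_2(x,y)\le\tfrac12+\tfrac12\sum_tx(r_t)y(c_t),$$

and the sum is at most both $\max_tx(r_t)$ and $\max_ty(c_t)$. For $u_1$, use the pairs $(r_{t+1},c_t)$.

*Restoration.* Suppose that a strategy is $0.1$-close to a path action with a successor. The successor earns at least $0.9$ against it, and every other action earns at most $0.55$. So any response within $\kappa$ of optimal is $3\kappa$-close to the successor. In particular, errors do not accumulate along the path.

Condition (i) gives

$$0.2\le u_1(r_0,y_*)\le u_1(x_0,c_*)+2\eta=0.2\,x_0(r_0)+2\eta .$$

Thus $x_0$ is $10\eta$-close to $r_0$. By (ii) and restoration, $y_0,x_1,\dots,y_m$ are $3\eta$-close to $c_0,r_1,\dots,c_m$. Hence $W=O(\eta)$.

By (iii) and concentration, each $\sigma_j$ is $O(\eta)$-close to some $c_t$. Therefore each $\nu_j$ is within $O(\eta)$ of $0$ or $1$. Since $\nu_0=0$ and $\nu_J=1$, there is a $j$ with $\nu_{j-1}=O(\eta)$ and $1-\nu_j=O(\eta)$. For this $j$ we have $S_j=O(\eta)$, so all conditions of case $j$ hold up to $O(\eta)$.

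Consider a chain in this case. Each response earns at least $1-\frac32\theta$. By concentration and restoration, the members of the chain are close to consecutive path actions. The first is $3\theta$-close, and the others are $O(\eta)$-close. Likewise, a linked $\tilde x$ is $3\theta$-close to some row.

Colors are tested only between strategies that are $O(\eta)$-close to some $r_s$ with $s\ge1$ and some $c_t$. So the colors asserted by the case are those of the corresponding entries of the witness game. We now exclude each defect.

- **D1.** The frame follows the path, and row $r_1$ holds the initial tape.
- **D2.** The pair $(r_1,c_t)$ has a bit color exactly when $t\ge2$.
- **D3.** If $(r_s,c_t)$ has a color in $\Gamma$, then $t\ge s$. The entry at $(r_{s+1},c_{t+1})$ then obeys $\Lambda$ by construction.
- **D4.** Every row has a successor on the path.
- **D5.** The only path column without a successor is $c_N$, and the color of $(r_N,c_N)$ is a signal.
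- **D6.** Against $c_0,\dots,c_N$, row $r_s$ gives $u_2$-values $\frac12,\dots,\frac12,1,0,\dots,0$. This sequence does not begin with $0$, pass directly from $\frac12$ to $0$, or end with $\frac12$. Errors of $3\theta+O(\eta)$ do not change which values are low, medium or high.
- **D7.** If $y$ is close to $c_t$, then $x$ and $\tilde x$ are both $3\theta$-close to $r_t$. Their payoffs against $\hat y$ differ by at most $6\theta$.

So case $j$ is a readout or E. We have $v(y_m)=q+O(\eta)$. In R2, the strategy $y$ is close to some $c_t$ with $1\le t<N$, so the subtracted term is

$$2v_t-\beta_{t+1}-v_{t+1}+O(\eta)=O(\eta).$$

A readout therefore gives (a). Case E gives (b) for small enough $\eta_0$. ∎

Fix an integer $M\ge\max\{C,(6K+1)/\eta_0\}$. If $\eta>\eta_0$, then (4) gives $\Phi\ge1$. Alternative (a) gives $\Phi\ge q$. Consequently,

$$\text{in a witness game, }\Phi<q\text{ implies (b).} \tag{7}$$

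**Lemma A.4.** *Suppose that $\theta\le1/1500$ and (b) holds. Conditioning $\bar x$ on $r_1,\dots,r_N$ and $\bar y$ on the columns $d_j$ gives a $710\theta$-NE of $(P,Q)$.*

*Proof.* Call the conditioned strategies $x^\circ$ and $y^\circ$. Substituting $(x',y')=(r_s,c_s)$ in (2), for every $s$, shows that the row player's regret at $(\bar x,\bar y)$ is at most $11\theta$.

For every $y$, the number $v(y)$ is within $\theta$ of $10u_1(r_0,y)-3$. By (3), $\bar y$ is therefore within $3\theta$ of maximizing

$$u_2(\bar x,y)-10u_1(r_0,y).$$

This function is at least $-1.9$ on each $d_j$ and at most $-2$ on every other column. So $\bar y$ puts mass at most $30\theta$ outside the $d_j$. Conditioning only raises the function, so $y^\circ$ is a $3\theta$-best response to $\bar x$ among the $d_j$.

The regret of $\bar x$ against $y^\circ$ is at most $11\theta+60\theta=71\theta$. Against $y^\circ$, row $r_0$ earns at least $0.1$ less than every other row. Hence $\bar x(r_0)\le710\theta<1/2$, and $x^\circ$ also has regret at most $71\theta$.

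Since $u_2(r_0,d_j)$ does not depend on $j$, the regret of $y^\circ$ against $x^\circ$ among the $d_j$ is at most $6\theta$. Rescaling by $10$ proves the claim. ∎

### A.3 Existence Constants

**Proof of Theorem 2.** The loss is Lipschitz in the strategies and the payoffs, with computable constants. So $\min_z\Phi$ can be approximated in any rational game, and $\omega$ is its supremum over such games. Enumerating the games gives a computable nondecreasing sequence with limit $\omega$.

Conversely, let $(a_i)$ be nondecreasing with limit $\alpha$, and build $\Sigma$ with $\theta=1/100$. The only deviation term that is not regret-type comes from the second inequality in (i). Every form has boundedly many terms, and neither $M$ nor the bounds on the other coefficients depend on $w$. This proves properties 1 and 2.

Given a game, compute the frame and choose a cheapest elementary assignment that meets a case. By Lemma A.2, its cost is at most $\alpha$. Lemma A.1 turns it into an $\alpha$-solution. For rational games, this takes polynomial time.

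For any dyadic $q\in[0,\alpha)$, test (1) succeeds at all large stages, so a rational witness game exists. Since $\Sigma$ has no case E, (7) shows that every assignment in this game has loss at least $q$. Also $\Phi\ge0$ in every game. Hence $\omega=\tau=\alpha$. ∎

### A.4 Polynomial-Time Thresholds

**Lemma A.5.** *Let $\epsilon_1,\epsilon_2,\dots$ be a computable list of rationals, from which a computable process deletes entries over time. If the infimum $\alpha$ of the entries never deleted lies in $[0,1]$, then $\alpha$ is the upper limit of a computable sequence of rationals in $[0,1]$.*

*Proof.* Enumerate the rationals of $[0,1]$ as $q_1,q_2,\dots$. Dovetail over all pairs $k\le\ell$. For each pair, output $q_k$ once, as soon as every entry $\epsilon_j<q_k$ with $j\le\ell$ has been deleted.

Every $q_k\le\alpha$ is output infinitely often. If $\epsilon_j$ is never deleted, then numbers above it are output only for the finitely many pairs with $\ell<j$. ∎

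**Proof of Theorem 3.** Statement 2 implies statement 3. To see that 3 implies 1, list all pairs consisting of a polynomially clocked algorithm and a rational $\epsilon$. Delete a pair on finding a game where the algorithm fails to return an $\epsilon$-solution. Then apply Lemma A.5.

It remains to prove that 1 implies 2. Let $\alpha=\limsup_k\hat a_k$ for a computable sequence $(\hat a_k)$.

*Slowing the sequence.* Large terms might occur only at input lengths where approximate Nash equilibrium happens to be easy. We prevent this by repeating terms.

Run a process in phases. Phase $k$ starts at step $t_k$, with $\hat a_k$ already written down, and $t_1=1$. For each of the first $k$ polynomially clocked algorithms, the phase searches for a game of encoding length at least $t_k$ on which that algorithm fails to return an $\epsilon_0$-NE. It then computes $\hat a_{k+1}$.

Every search ends by (H), because finitely many failures could be repaired by a table. The phase writes down the games that it finds, so their lengths lie in $[t_k,t_{k+1})$.

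Set $a_i=\hat a_k$ for $t_k\le i<t_{k+1}$. Then $a_i$ is computable in time polynomial in $i$, and $\limsup_ia_i=\alpha$. Build $\Sigma^+$ from this sequence, with $\theta=\epsilon_0/1500$.

*Exact solutions.* After the frame is computed, any NE of $(u_1,u_2-v)$ meets E. Lemma A.1 extends it to an exact solution.

*The upper bound.* Fix a rational $\epsilon>\alpha$, and choose $i_0$ with $a_i\le\epsilon$ for all $i>i_0$. The first $i_0$ stages depend on finitely many input bits. So there is a constant $N_0$ such that they always end before time $N_0$.

Given a game, test all elementary assignments. If one meets a case with cost at most $\epsilon$, apply Lemma A.1. Otherwise all three parts of Lemma A.2 apply. Part 2 forces $i\le i_0$, so $N\le N_0$.

The game in part 3 now has a bounded number of rows. By Carathéodory's theorem, it has an equilibrium in which the column player uses at most $N_0+2$ actions. Enumerating supports and solving linear programs finds one in polynomial time. It meets E, so Lemma A.1 gives an exact solution. Hence $\tau\le\alpha$.

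*The lower bound.* Suppose that a polynomial-time algorithm $\mathcal A$ finds $\epsilon$-solutions for some $\epsilon<\alpha$. Since $\Phi\ge0$, we have $\epsilon\ge0$. Fix a dyadic $q\in(\epsilon,\alpha)$.

Define an algorithm $\mathcal B$ as follows. Given a game of encoding length $i$, it runs $U$ on $w$ followed by the digits of $q$, through stage $i$. It gives up if that stage does not signal or if $q$ has a nonzero digit beyond position $i$.

Otherwise, let $N-1$ be the time of the signal. Then $N\ge i$, and $N$ is polynomial in $i$. The algorithm duplicates rows of its input to obtain a game $(P,Q)$ with $N$ rows. It runs $\mathcal A$ on the resulting witness game and conditions as in Lemma A.4. Finally, it merges the duplicated rows.

The algorithm $\mathcal B$ runs in polynomial time. By (7) and Lemma A.4, it returns an $\epsilon_0$-NE whenever it does not give up.

There are infinitely many $k$ with $\hat a_k\ge(q+\alpha)/2$. For all sufficiently large such $k$, test (1) succeeds at every stage $i\in[t_k,t_{k+1})$, so $\mathcal B$ is correct on all these lengths. But once $k$ exceeds the index of $\mathcal B$, phase $k$ has found a failure at one of them. This contradiction gives $\tau\ge\alpha$. ∎

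**Proof of Corollary 4.** For part 1, take any Turing machine. Let $a_i=1$ if it halts within $i$ steps, and $a_i=0$ otherwise. Then apply Theorem 2.

For part 2, apply Theorem 2 to $\alpha=\sum4^{-k}$, where the sum is over those $k\ge1$ for which machine $k$ halts on empty input. This number is uncomputable, but it can be computably approached from below. If the provable upper bounds had infimum $\alpha$, we could compute it.

For part 3, let $\alpha=\sum4^{-k}$, where the sum is over those $k\ge1$ for which machine $k$ halts on every input. This set of indices is undecidable even with a halting oracle, so $\alpha$ is not computable with that oracle.

For each finite set $I$ of indices, and each choice of one input for every $k\in I$, list the number $\frac13-\sum_{k\in I}4^{-k}$. Delete it when one of the chosen computations halts. The surviving entries have infimum $\alpha$. By Lemma A.5 and Theorem 3, $\alpha$ is a threshold of the required kind.

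Finally, a finite infimum or supremum of a computably enumerable set of rationals is computable with a halting oracle. So neither the provable upper bounds nor the provable lower bounds can approach $\alpha$. ∎

## Appendix B. Proofs for Automated Analysis

**Proof of Theorem 5.** After witnesses are added, replace each maximum term by the payoff of its witness. The specification and the output's regret then involve only parameters and payoffs. Adding witnesses does not change the guarantee, since maxima are attained in finite games.

Take an execution in a game $G$. Form a game $G'$ with one pure action for each named strategy, evaluating its payoffs in $G$. Every mixed strategy of $G'$ determines a mixed strategy of $G$, and this map preserves all payoffs. So each universally quantified condition that holds in $G$ also holds in $G'$. The specification uses only $\wedge$ and $\vee$, so we obtain an execution in $G'$ with the same regret.

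For games of this fixed size, the guarantee is definable over the real field with rational constants. The Tarski–Seidenberg theorem proves part 1.

For part 2, every execution gives a feasible point of the instantiated system with the same objective value. Conversely, a feasible point is a payoff table for a game whose actions are the named strategies. A condition whose instantiations all hold is true at every tuple of pure actions of this game. By separate affinity, it is true at every tuple of mixed strategies. The feasible point is therefore an execution. ∎

**Proof of Theorem 6.** The first inequality holds by definition. Unrolling every loop $T$ times gives a flat specification whose objective is an average of maximum regrets. The proof of Theorem 5 applies to this objective and computes $g_T(\delta)$.

For the second inequality, add witnesses inside each body and take an execution with expected regret $\lambda$. Replace the iterations of each outermost loop by $T$ independent uniform samples of them. Repeat this independently inside each sampled copy. The result assigns values to the variables of the unrolled program, whose number is polynomial in $T$.

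Pass to the game whose actions are the sampled named strategies, as in Theorem 5. All ordinary conditions persist. An average condition is affine in each quantified strategy, so it suffices to check it at named strategies.

Let $p$ bound the number of quantified strategies in an average condition, and let $B\ge1$ bound $|\ell_t|$. Fix one loop instance of the unrolled program, one of its average conditions, and names to substitute for $z'$. At most $p$ of its $T$ iterations contain any of these names.

Condition on all random choices except those that select the remaining iterations of this instance or lie inside them. This fixes $z'$ and the outside strategies. The remaining values $\ell_t(z')$ are independent, lie in $[-B,B]$, and have mean at most $\delta$. If $T\ge2pB/\rho$, Hoeffding's inequality gives

$$\Pr\Big[\frac1T\sum_t\ell_t(z')>\delta+\rho\Big]\le\exp\Big(-\frac{\rho^2T}{8B^2}\Big).$$

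There are polynomially many such events. So we can compute a $T$, independent of $\delta$, for which their union has probability at most $\rho$.

The sampled objective lies in $[0,1]$ and has mean $\lambda$. Some sample therefore avoids all these events and has objective at least $\lambda-\rho$. Hence $g_T(\delta+\rho)\ge\lambda-\rho$. ∎

**Proof of Corollary 7.** Take the concept from part 1 of Corollary 4. Its loss $\Phi$ is an arithmetic expression in payoffs and in maximum terms of $u_1$, $u_2$ and $-u_1$. Let $f$ denote maximum regret. Consider the one-block program whose output $(x,y)$ is specified by

$$f(x,y)\le\tfrac12\quad\vee\quad\forall z:\ \Phi(z)\ge\tfrac12 .$$

The polynomial-time $1/2$-NE algorithm of [5] implements this block.

If $\omega=0$, the second alternative fails in every game, so the guarantee is at most $1/2$. If $\omega=1$, the second alternative holds in a witness game with $q=1/2$. The specification then allows the output $(r_1,c_*)$, at which the column player has regret $1$. ∎
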